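# The exact tolerance of the inertial extragradient method to uncoordinated step sizes in sectorial equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial extragradient method with diminishing, non-summable step sizes when every player chooses its own step sizes and inertial parameters. The equilibrium problem is strongly pseudomonotone and is posed on a product of convex sets in a Hilbert space. Up to a positive scalar factor, it is a mixed variational inequality with separable convex costs of at most quadratic growth and a Lipschitz operator whose Jacobians have numerical range in a sector of half-angle $\alpha$. We prove strong convergence whenever the upper limit of the ratios between the players' effective step sizes is below $\cot^2(\alpha/2)$. The ratios may oscillate arbitrarily, and the bound involves neither the number of players nor the condition number. For every larger bound, the method can diverge on a strongly monotone quadratic game of the same angle. Finally, suppose that relative speeds are unrestricted and that each player observes only its own current cost function. Then, for every $\alpha>0$ and sufficiently many players, no learning rules converge almost surely in all these games.

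**Keywords:** Equilibrium problem, inertial extragradient method, uncoordinated step sizes, sectorial operator, strong convergence.

**2020 MSC:** 47J25, 47H05, 65K15, 91A26.

## 1. Introduction

Let $K_i$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E_i$, for $i=1,\dots,m$. Put $K=\prod_iK_i$ and $\mathbb E=\bigoplus_i\mathbb E_i$. Given a bifunction $f$, the equilibrium problem [4] is to

$$\text{find }x^*\in K\text{ such that }f(x^*,y)\ge0\text{ for all }y\in K.\tag{EP}$$

Following Hieu [13], Rehman, Pakkaranang, Hussain and Wairojjana [17] studied the scheme

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\arg\min_{y\in K}\{\lambda_nf(w_n,y)+\frac12\|w_n-y\|^2\},\\ x_{n+1}=\arg\min_{y\in K}\{\lambda_nf(y_n,y)+\frac12\|w_n-y\|^2\}\end{cases}$$

for strongly pseudomonotone problems, with $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\theta_n\le\theta<\sqrt5-2$. It needs neither problem constants nor a line search. In a game such as their Nash–Cournot model, each firm could therefore carry out its own part of the iteration. However, all firms must use the same $\lambda_n$ and $\theta_n$. We ask how much of this agreement is necessary.

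Earlier work treats constant ratios between step sizes [7], convergent ratios [9], and metrics with a summability condition on their changes [8]. For freely oscillating ratios, the closest result we know is that of Yousefian, Nedić and Shanbhag [19]. For projected gradient play with a $\gamma$-strongly monotone, $L$-Lipschitz operator, it allows ratios below $1+\gamma/L$. In a Cournot market with $m$ firms this is only $1+O(1/m)$.

In this paper we find the exact bound in terms of the *angle* $\alpha$ of the operator, which measures its departure from a gradient. For the problems in Assumption 1 below, the critical ratio of effective step sizes is

$$\rho^*(\alpha)=\cot^2\frac\alpha2=\frac{1+\cos\alpha}{1-\cos\alpha}.$$

Below it the method converges strongly (Theorem 3.5), and above it the method can diverge (Theorem 4.1). We do not decide the case of equality. For 3-cyclically monotone operators the critical ratio is 3. For Cournot markets whose decreasing price function satisfies $|\sigma p''(\sigma)|\le|p'(\sigma)|$, every ratio below $7+4\sqrt3\approx13.9$ is safe, whatever the number of firms. Theorem 4.2 shows that, when players see only their own costs, no change of algorithm can cope with unrestricted speeds.

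For linear equations, the continuous-time form of the sufficient condition is a classical small-gain estimate. For nonlinear operators we use a multiplier inequality in the spirit of Zames and Falb [20]. Their argument needs a potential, and we replace it by harmonic extension (compare [6]).

Section 2 contains definitions and assumptions. Section 3 presents the algorithm and proves convergence. Section 4 treats the Cournot model and the two negative results.

## 2. Preliminaries

We write $x=(x^1,\dots,x^m)$, and $P_F$ denotes the projection onto $F$. A bifunction is *strongly pseudomonotone* on $K$ if, for some $\gamma_0>0$ and all $x,y\in K$,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma_0\|x-y\|^2.$$

**Definition 2.1.** Let $0<\alpha<\pi/2$. A linear operator $J$ *has angle $\alpha$* if

$$\cos\alpha\,\big|\langle J\xi,\eta\rangle-\langle J\eta,\xi\rangle\big|\le\sin\alpha\,\big(\langle J\xi,\xi\rangle+\langle J\eta,\eta\rangle\big)\quad\text{for all }\xi,\eta.\tag{2.1}$$

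A Lipschitz map $G:\mathbb E\to\mathbb E$ *has angle $\alpha$ on $K$* if, for every polytope $\Pi\subset K$ and $F=\operatorname{span}(\Pi-\Pi)$, the derivative of $P_FG$ along $F$ has angle $\alpha$ almost everywhere on $\Pi$.

Condition (2.1) says that the complex numerical range of $J$ lies in the sector $|\arg z|\le\alpha$; see [14], and [2] for related nonlinear notions. A map of angle $\alpha$ is monotone on $K$. Lipschitz gradients of convex functions have every angle.

**Lemma 2.2** ([5, Chapter III]). *Let $\varphi$ be a proper, lower semicontinuous convex function on a Hilbert space.*

(i) *For $x\in\operatorname{dom}\varphi$ and $h\in L^2(0,T)$, the problem $\dot X+\partial\varphi(X)\ni h$, $X(0)=x$, has a unique solution in $H^1(0,T)$. The solutions for $h$ and $\tilde h$ satisfy $\|X(t)-\tilde X(t)\|\le\int_0^t\|h-\tilde h\|$.*

(ii) *If $X\in H^1(0,T)$ and $\partial\varphi(X)$ has an $L^2$ selection, then $\varphi\circ X$ is absolutely continuous. For almost every $t$, its derivative equals $\langle\xi,\dot X(t)\rangle$ for every $\xi\in\partial\varphi(X(t))$.*

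**Assumption 1.** We have $f(x,y)=\sum_if_i(x,y^i)$, where
$$f_i(x,v)=r(x)\big[\langle G_i(x),v-x^i\rangle+g_i(v)-g_i(x^i)\big],$$
and the following conditions hold.

(f1) $f$ is strongly pseudomonotone on $K$, and (EP) has a solution $x^*$.

(f2) $G=(G_1,\dots,G_m)$ is Lipschitz on $\mathbb E$ and has angle $\alpha$ on $K$.

(f3) Each $g_i:\mathbb E_i\to\mathbb R$ is convex and continuous, and its subgradients at $v$ have norm $O(1+\|v\|)$.

(f4) $r:\mathbb E\to\mathbb R$ lies between two positive constants.

Because of the factor $r$, the bifunction need not be monotone.

Let $\hat g_i$ be the sum of $g_i$ and the indicator function of $K_i$. Put $\hat g(x)=\sum_i\hat g_i(x^i)$ and $A=G+\partial\hat g$. Then $A$ is monotone and $0\in A(x^*)$. The contraction principle shows that $I+\lambda A$ is onto for small $\lambda>0$, so $A$ is maximal monotone.

In the proofs of Section 3 we translate so that $x^*=0$. We also move the constant $G(0)$ from $G$ into the $g_i$ as a linear term, and subtract constants from the $g_i$. This leaves $f$ and $A$ unchanged and gives
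$$G(0)=0,\qquad\hat g\ge0=\hat g(0).$$
For $u\in A(x)$ we have $\langle u,-x\rangle\le f(x,0)/r(x)$. Hence (f1) gives, with $\gamma=\gamma_0/\sup r$,

$$\langle u,x\rangle\ge\gamma\|x\|^2\quad\text{for all }u\in A(x).\tag{2.2}$$

## 3. An uncoordinated algorithm and its strong convergence analysis

Assumption 1 is in force throughout this section.

**Algorithm 3.1** (Inertial extragradient method with private parameters).

**Initialization:** Take $x_{-1},x_0\in K$. Player $i$ uses sequences satisfying
$$\lambda^i_n>0,\qquad\lambda^i_n\to0,\qquad\sum_n\lambda_n^i=\infty,\qquad0\le\theta^i_n\le\theta<1.$$

**Step 1:** Each player computes $w^i_n=x^i_n+\theta^i_n(x^i_n-x^i_{n-1})$ and
$$y^i_n=\arg\min_{v\in K_i}\{\lambda^i_nf_i(w_n,v)+\tfrac12\|w^i_n-v\|^2\}.$$

**Step 2:** Each player computes
$$x^i_{n+1}=\arg\min_{v\in K_i}\{\lambda^i_nf_i(y_n,v)+\tfrac12\|w^i_n-v\|^2\}.$$

Inertia repeats part of every step in later iterations. We therefore define the *effective step sizes* and their *spread* by
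$$a^i_n=\lambda^i_n\big(1+\theta^i_{n+1}+\theta^i_{n+1}\theta^i_{n+2}+\cdots\big),\qquad\rho=\limsup_{n\to\infty}\max_{i,j}\frac{a^i_n}{a^j_n}.$$
If the players share their inertial parameters, $\rho$ is simply the spread of the $\lambda_n^i$.

Let $\Lambda$ be the Fourier multiplier $|\omega|$ on the real line, and put
$$QY=\cos\alpha\,\dot Y+\sin\alpha\,\Lambda Y.$$
For $Y\in H^1(\mathbb R;\mathbb E)$, Plancherel's theorem gives

$$\|QY\|_{L^2}=\|\dot Y\|_{L^2},\qquad\int\langle\dot Y,QY\rangle\,dt=\cos\alpha\,\|\dot Y\|_{L^2}^2.\tag{3.1}$$

**Lemma 3.2.** *If $Y\in H^1(\mathbb R;\mathbb E)$, $V\in L^2(\mathbb R;\mathbb E)$ and $V(t)\in A(Y(t))$ almost everywhere, then $\int\langle V,QY\rangle\,dt\ge0$.*

*Proof.* Write $V=G(Y)+\xi$ with $\xi\in\partial\hat g(Y)$. Both terms belong to $L^2$, and we treat them separately.

Since $0\le\hat g(Y)\le\langle\xi,Y\rangle$, the function $\hat g(Y)$ is integrable. Thus, for every $s$,
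$$\int\langle\xi(t),Y(t)-Y(t-s)\rangle\,dt\ge\int\big(\hat g(Y(t))-\hat g(Y(t-s))\big)\,dt=0.$$
Dividing by $s\downarrow0$ gives $\int\langle\xi,\dot Y\rangle\ge0$. Integrating instead against the Poisson kernel $\mathcal P_y(s)$, dividing by $y$ and letting $y\downarrow0$ gives $\int\langle\xi,\Lambda Y\rangle\ge0$.

It remains to prove $\int\langle G(Y),QY\rangle\ge0$ for $H^1$ curves in $K$. This integral is continuous on $H^1$. By cutting off and interpolating, we may assume that $Y$ is compactly supported and piecewise affine. Its values then lie in a polytope $\Pi\subset K$ containing $0$. We work in $F=\operatorname{span}\Pi$ and replace $G$ by $P_FG$.

Take a smooth probability density $\phi$ on $F$ supported in $\Pi$, and set
$$G_\varepsilon(x)=\int\big[G((1-\varepsilon)x+\varepsilon v)-G(\varepsilon v)\big]\phi(v)\,dv.$$
These maps are smooth and uniformly Lipschitz, vanish at $0$, and converge pointwise to $G$. Their derivatives satisfy (2.1) on $\Pi$, because (2.1) defines a closed convex cone. By dominated convergence, we may assume that $G$ is smooth.

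Let $Z(t,y)=(\mathcal P_y*Y)(t)$. This function is harmonic and takes values in $\Pi$. Consider the planar vector field
$$W=\Big(\langle G(Z),\sin\alpha\,Z_t+\cos\alpha\,Z_y\rangle,\ \langle G(Z),\sin\alpha\,Z_y-\cos\alpha\,Z_t\rangle\Big).$$
The second derivatives of $Z$ cancel in its divergence. With $J=G'(Z)$, condition (2.1) gives
$$\operatorname{div}W=\sin\alpha\big(\langle JZ_t,Z_t\rangle+\langle JZ_y,Z_y\rangle\big)+\cos\alpha\big(\langle JZ_t,Z_y\rangle-\langle JZ_y,Z_t\rangle\big)\ge0.$$
Moreover, $W=O(|(t,y)|^{-3})$ at infinity. Integration over $\{y>y_0\}$ yields
$$\int\langle G(Z),\cos\alpha\,Z_t-\sin\alpha\,Z_y\rangle(t,y_0)\,dt\ge0.$$
As $y_0\downarrow0$, the functions $Z$, $Z_t$ and $-Z_y$ converge in $L^2$ to $Y$, $\dot Y$ and $\Lambda Y$. This proves the claim. □

**Lemma 3.3.** *Let $0\le\beta<\cos\alpha$ and $\eta=\cos\alpha-\beta$. Suppose that $X\in H^1_{\rm loc}([0,\infty);\mathbb E)$ and that a measurable selection $U\in A(X)$ satisfies*

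$$\|U+\dot X\|\le\beta\|\dot X\|\quad\text{almost everywhere.}\tag{3.2}$$

*Then, for almost every $s$ and every $t\ge s$,*
$$\|X(t)\|\le\frac{16}{\gamma\eta}\,e^{-\gamma\eta^2(t-s)/128}\,\|\dot X(s)\|.$$

*Proof.* After rescaling time and $A$, we may take $\gamma=1$. By (2.2) and (3.2),

$$\|X\|\le\|U\|\le2\|\dot X\|\quad\text{almost everywhere.}\tag{3.3}$$

Fix $s$ at which (3.3) and $U(s)\in A(X(s))$ hold, and put $p=X(s)+U(s)$. For $T>s$, extend the restriction of $(X,U)$ to $[s,T]$ to a pair $(Y,V)$ on $\mathbb R$ as follows.

For $t\le s$, put
$$p(t)=\max\{t-s+1,0\}\,p,\qquad Y(t)=(I+A)^{-1}p(t),\qquad V(t)=p(t)-Y(t).$$
Then $Y(s)=X(s)$, and both functions vanish for $t\le s-1$. Firm nonexpansiveness of the resolvent gives $\|\dot Y\|,\|V\|\le\|p\|$ on $[s-1,s]$.

For $t\ge T$, let $Y$ solve $\dot Y\in-A(Y)$ with $Y(T)=X(T)\in K=\operatorname{dom}A$, and put $V=-\dot Y$. By (2.2), $Y$ decays exponentially. Lemma 2.2(ii) gives $\|\dot Y\|^2=-\langle G(Y),\dot Y\rangle-(\hat g\circ Y)'$, so
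$$\int_T^\infty\|\dot Y\|^2\le2\hat g(X(T))+\int_T^\infty\|G(Y)\|^2<\infty.$$

Lemma 3.2 therefore applies. Together with (3.1), it gives
$$\cos\alpha\,\|\dot Y\|_{L^2}^2\le\int\langle V+\dot Y,QY\rangle\le\big(\beta\|\dot Y\|_{L^2}+2\|p\|\big)\|\dot Y\|_{L^2}.$$
Hence $\|\dot Y\|_{L^2}\le2\|p\|/\eta\le8\|\dot X(s)\|/\eta$. Let $T\to\infty$ and put $E(s)=\int_s^\infty\|\dot X\|^2$. For almost every $s$ we obtain
$$E(s)\le64\eta^{-2}\|\dot X(s)\|^2=-64\eta^{-2}E'(s).$$
Thus $E(t)\le e^{-\eta^2(t-s)/64}E(s)$. Finally, (3.3) shows that $X\in H^1(t,\infty)$ and
$$\|X(t)\|^2\le2\int_t^\infty\|X\|\,\|\dot X\|\le4E(t).$$
These estimates give the result. □

**Lemma 3.4.** *Let $0\le\beta<1$, and let $d^1,\dots,d^m$ be measurable functions with $|1/d^i-1|\le\beta$. For every initial point in $K$, the system*

$$\dot X^i=-d^i(t)\big(G_i(X)+\Xi^i\big),\qquad\Xi^i\in\partial\hat g_i(X^i),\tag{3.4}$$

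*has a global $H^1_{\rm loc}$ solution. It satisfies (3.2) with $U=G(X)+\Xi$. Also $\|\dot X\|\le C(1+\|X\|)$ almost everywhere, where $C$ depends only on $\beta$ and the problem.*

*Proof.* If $G_i(X)$ is replaced by a given function of time, the substitution $\tau=\int d^i$ reduces the $i$th equation to Lemma 2.2(i). Since $G$ is Lipschitz, Picard iteration solves (3.4). Inequality (3.2) follows from $U^i=-\dot X^i/d^i$.

By Lemma 2.2(ii), for almost every $t$ and any $\xi^i\in\partial g_i(X^i(t))$,
$$\|\dot X^i\|^2=-d^i\langle G_i(X)+\xi^i,\dot X^i\rangle.$$
The last assertion now follows from (f2) and (f3). □

**Theorem 3.5.** *Under Assumption 1, if $\rho<\cot^2(\alpha/2)$, then the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ of Algorithm 3.1 converge strongly to $x^*$.*

*Proof.* We remove the inertia by a change of variable familiar from heavy-ball methods [11]. We then compare with (3.4) on finite time intervals, as in [3].

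*Step 1: a common clock.* Choose $\beta<\cos\alpha$ with $\rho<(1+\beta)/(1-\beta)$. Put
$$h_n=(1+\beta)\,r(y_n)\min_ia^i_n,\qquad t_n=\sum_{k<n}h_k,$$
and let $d^i(t)=r(y_n)a^i_n/h_n$ on $[t_n,t_{n+1})$. After discarding finitely many iterations, we have $|1/d^i-1|\le\beta$ and $\lambda^i_n\le Ch_n$. Also $h_n\to0$ and $t_n\to\infty$.

Write $\Delta_n=x_n-x_{n-1}$. The optimality condition for $x^i_{n+1}$ is
$$\Delta^i_{n+1}=\theta^i_n\Delta^i_n-r(y_n)\lambda^i_n\big(G_i(y_n)+\xi^i_n\big),\qquad\xi^i_n\in\partial\hat g_i(x^i_{n+1}).$$
The numbers $b^i_n=\theta^i_n+\theta^i_n\theta^i_{n+1}+\cdots$ are bounded and satisfy $b^i_n=\theta^i_n(1+b^i_{n+1})$. Hence $z^i_n=x^i_n+b^i_n\Delta^i_n$ obeys

$$z^i_{n+1}=z^i_n-r(y_n)a^i_n\big(G_i(y_n)+\xi^i_n\big).\tag{3.5}$$

Its affine interpolant, with $z(t_n)=z_n$, satisfies $\dot z^i=-d^i(G_i(y_n)+\xi^i_n)$ on $(t_n,t_{n+1})$.

*Step 2: bounds on finite intervals.* Let $N_n=1+\max_{j\le n}\|x_j\|$. For $\xi\in\partial g_i(x_n^i)$ and $\mu>0$, we have $x^i_n=(I+\mu\partial\hat g_i)^{-1}(x^i_n+\mu\xi)$. Nonexpansiveness of this resolvent, used first for $y_n$ and then for $x_{n+1}$, gives

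$$\max\{\|y_n-x_n\|,\|\Delta_{n+1}\|\}\le\theta\|\Delta_n\|+Ch_nN_n.\tag{3.6}$$

Since $N_n$ is nondecreasing and $h_n\to0$, it follows that $\|\Delta_n\|/N_n\to0$.

Fix $T\ge1$, and consider indices $k<l$ with $T\le t_l-t_k\le T+1$. For $k\le n\le l$, summing (3.6) gives
$$(1-\theta)\sum_{j=k}^n\|\Delta_j\|\le2N_k+C\sum_{j=k}^{n-1}h_jN_j.$$
Also $N_n\le N_k+\sum_{j=k}^n\|\Delta_j\|$. The discrete Gronwall inequality yields
$$N_l+\sum_{j=k}^l\|\Delta_j\|\le C_TN_k.$$
In particular, $\int_{t_k}^{t_l}\|\dot z\|\le C_TN_k$, and therefore $\sum_{n=k}^{l-1}h_n\|\xi_n\|\le C_TN_k$. Furthermore,

$$\|z(t)-y_n\|+\|z(t)-x_{n+1}\|=o(N_k)\quad\text{as }k\to\infty,\tag{3.7}$$

uniformly for $k\le n<l$ and $t\in[t_n,t_{n+1}]$.

*Step 3: comparison.* Let $X$ solve (3.4) with $X(t_k)=x_k$. By Lemma 3.4 and Gronwall's inequality, $X$, $\dot X$ and $\Xi$ are bounded by $C_TN_k$ on $[t_k,t_l]$. For each player, $\langle\xi^i_n-\Xi^i,x^i_{n+1}-X^i\rangle\ge0$. Hence, on $(t_n,t_{n+1})$,
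$$\frac d{dt}\|z-X\|^2\le C\|z-X\|^2+C\|z-y_n\|^2+C\big(\|\xi_n\|+\|\Xi\|\big)\|z-x_{n+1}\|.$$
By Step 2, the last two terms have integral $o(N_k^2)$. The initial difference is $o(N_k)$. Gronwall's inequality and (3.7) give $\|x_l-X(t_l)\|=o(N_k)$.

On $[t_k,t_k+1]$ we have $\|\dot X\|\le CN_k$. Lemma 3.3 then gives $\|X(t_l)\|\le Ce^{-cT}N_k$, where $C,c>0$ do not depend on $T$. Every large $l$ has an admissible $k$, and $k\to\infty$ with $l$. Thus
$$\limsup_{l\to\infty}\|x_l\|/N_l\le Ce^{-cT}.$$
Letting $T\to\infty$ gives $\|x_l\|=o(N_l)$. By the definition of $N_l$, this forces $N_l$ to be bounded, so $x_l\to0$. Then $w_n\to0$, and $y_n\to0$ by (3.6). □

Recall that $G$ is *$k$-cyclically monotone* on $K$ if $\sum_{j=1}^k\langle G(v_j),v_j-v_{j+1}\rangle\ge0$ whenever $v_j\in K$ and $v_{k+1}=v_1$.

**Corollary 3.6.** *Under Assumption 1, Algorithm 3.1 converges strongly in each of the following cases. In* (ii) *and* (iii)*, the angle condition is automatic.*

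(i) *The step sizes are common, and the private inertial parameters lie in $[0,\theta]$ with $\theta<1-\tan^2(\alpha/2)$.*

(ii) *$G$ is $k$-cyclically monotone on $K$, $k\ge3$, and $\rho<\cot^2(\pi/(2k))$.*

(iii) *$G$ is differentiable, $\langle G'(x)v,v\rangle\ge\mu\|v\|^2$ and $\|G'(x)-G'(x)^*\|\le2\ell$ on $K$, where $\mu,\ell>0$, and $\sqrt\rho<(\mu+\sqrt{\mu^2+\ell^2})/\ell$.*

*Proof.* In (i), $\rho\le1/(1-\theta)$. In (iii), (2.1) holds with $\tan\alpha=\ell/\mu$.

For (ii), let $x$ be a relative interior point of a polytope at which the derivative $J$ of Definition 2.1 exists. Apply cyclic monotonicity to $v_j=x+\varepsilon(\xi\cos j\tau\pm\eta\sin j\tau)$, where $\tau=2\pi/k$ and $\xi,\eta\in F$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives
$$\sin\tau\,|\langle J\xi,\eta\rangle-\langle J\eta,\xi\rangle|\le(1-\cos\tau)\big(\langle J\xi,\xi\rangle+\langle J\eta,\eta\rangle\big).$$
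This is (2.1) with $\alpha=\pi/k$. □

## 4. An application and the limits of uncoordinated play

### 4.1. The Nash–Cournot model

Consider $m\ge2$ firms with compact production intervals $K_i\subset(0,\infty)$ and convex Lipschitz costs $g_i$. The price $p$ is a $C^2$ function of total output $\sigma=\sum_ix^i$. Assume that, on the range of $\sigma$,
$$p'<0,\qquad|\sigma p''|\le e_0|p'|,\qquad0<e_0<2.$$
The operator is $G_i(x)=-p(\sigma)-x^ip'(\sigma)$, extended outside $K$ as $G\circ P_K$.

Put $e=\sigma p''/p'$, let $\mathbf 1=(1,\dots,1)^T$, and let $s=x/\sigma$ be the vector of market shares. Then
$$G'(x)=|p'|\big(I+(\mathbf 1+es)\mathbf 1^T\big).$$
In an orthonormal basis beginning with the directions of $\mathbf 1$ and $s-\mathbf 1/m$, the matrix in parentheses is the direct sum of an identity matrix and
$$\begin{pmatrix}a&0\\b&1\end{pmatrix},\qquad a=m+1+e,\quad b^2=e^2(m\|s\|^2-1)\le e_0^2a.$$
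After congruence by $\operatorname{diag}(a^{-1/2},1)$, this block has numerical range in the disc $|z-1|\le e_0/2$. Congruence preserves (2.1). Hence $G$ is strongly monotone on $K$ and has angle $\arcsin(e_0/2)$ for every $m$, although its condition number is at least $m-1$ when $K$ has interior points.

For $e_0=1$, Theorem 3.5 allows every spread below $\cot^2(\pi/12)=7+4\sqrt3$. For an affine price it allows every finite spread.

### 4.2. Divergence above the threshold

A real matrix $M$ with positive definite symmetric part defines a quadratic game on $\mathbb R^m$. Player $j$ has cost $\frac12M_{jj}(x^j)^2+x^j\sum_{k\ne j}M_{jk}x^k$, and we take $f(x,y)=\langle Mx,y-x\rangle$.

**Theorem 4.1.** *Let $0<\alpha<\pi/2$ and $\rho_0>\cot^2(\alpha/2)$. There is a real normal matrix $M$ of angle $\alpha$, with positive definite symmetric part, for which Algorithm 3.1 diverges with suitable parameters of each of the following kinds:*

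(a) *no inertia, and decreasing private step sizes of order $1/n$ with spread at most $\rho_0$;*

(b) *common step sizes $h/(n+1)$, and private inertial parameters in $(0,1-1/\rho_0)$.*

*In both cases the iterates are unbounded for all initial data outside a proper subspace.*

*Proof.* We construct a growing wave that travels around a ring of players. Write $\mathrm i=\sqrt{-1}$, and put
$$\zeta=1+\mathrm i\sqrt{\rho_0},\qquad\zeta'=\rho_0+\mathrm i\sqrt{\rho_0},\qquad c=\zeta'/\zeta.$$
Then $|\arg(-\mathrm i/c)|=2\operatorname{arccot}\sqrt{\rho_0}<\alpha$. Choose $R\in(0,|c|)$ such that

$$|\delta-c|\le R\ \Longrightarrow\ |\arg(-\mathrm i/\delta)|<\alpha.\tag{4.1}$$

On real $2\pi$-periodic functions with only odd frequencies, let $\Gamma$ multiply the $k$th Fourier coefficient by $c$ for $k>0$ and by $\bar c$ for $k<0$.

*Step 1: an approximate wave.* Let $d_0(t)=\rho_0$ when $t$ is within $\pi/4$ of $\pi\mathbb Z$, and $d_0(t)=1$ otherwise. For $0<s<1/2$, the odd function
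$$F(z)=z(1+z^4)^{-s}$$
belongs to the Hardy space $H^2$. On the arc $|t-j\pi/2|<\pi/4$,
$$F(e^{\mathrm it})=\mathrm i^j\,|F(e^{\mathrm it})|\,e^{\mathrm i(1-2s)(t-j\pi/2)},\qquad d_0\operatorname{Re}(\zeta\mathrm i^j)=\operatorname{Re}(\zeta'\mathrm i^j).$$
For $w=\operatorname{Re}(\zeta F)$ we have $\Gamma w=\operatorname{Re}(\zeta'F)$. Consequently $|d_0w-\Gamma w|\le C(1-2s)|F|$, while $\|w\|_{L^2}=|\zeta|\,\|F\|_{L^2}/\sqrt2$.

Take $s$ close to $1/2$. Replace $w$ by a Fourier partial sum of high degree $N$, and then $d_0$ by a Fejér mean $d$ of high order. We obtain

$$\|dw-\Gamma w\|_{L^2}<R\|w\|_{L^2}.\tag{4.2}$$

Here $d$ is an even, $\pi$-periodic trigonometric polynomial with $1<d<\rho_0$.

*Step 2: control of every frequency.* We use a symmetry argument like that for structured singular values of symmetric matrices [18]. Let $\mathcal T$ be the space of real trigonometric polynomials with odd frequencies of size at most $N$. On $\mathcal T$, define
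$$Zv=P_{\mathcal T}(dv)-\Gamma v,\qquad(Sv)(t)=v(-t).$$
Since $d$ is even and $S\Gamma S=\Gamma^*$, we have $Z^*=SZS$. Thus $SZ$ is self-adjoint. By (4.2), it has an eigenvector $u\ne0$ whose eigenvalue $\varsigma$ satisfies $|\varsigma|<R$. For odd $0<k\le N$, the equation $Zu=\varsigma Su$ reads
$$\widehat{du}_k=c\,\hat u_k+\varsigma\,\overline{\hat u_k}.$$
Hence $\widehat{du}_k=\delta_k\hat u_k$ for some $\delta_k$ with $|\delta_k-c|<R$.

*Step 3: the game.* By (4.1), for small $\nu>0$ the numbers
$$\mu_k=-(\nu+\mathrm ik)/\delta_k\qquad(k\text{ odd},\ 0<k\le N)$$
satisfy $|\arg\mu_k|<\alpha$. Put $\mu_{-k}=\bar\mu_k$, and $\mu_k=0$ for all remaining $k$. Let $v$ be the periodic solution of $\dot v+\nu v=-du$. It is a nonzero trigonometric polynomial of degree at most $N'=N+\deg d$, and $\hat u_k=\mu_k\hat v_k$ for every $k$.

Set $m=2N'+1$. Let $M_0$ be the real circulant matrix with eigenvalue $\mu_k$ on the vector $(e^{2\pi\mathrm ijk/m})_j$, for $|k|\le N'$. Define
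$$X^j(t)=e^{\nu t}v(t+2\pi j/m),\qquad D(t)=\operatorname{diag}\big(d(t+2\pi j/m)\big)_j.$$
Then $(M_0X)^j=e^{\nu t}u(t+2\pi j/m)$, so $\dot X=-D(t)M_0X$. The time-$2\pi$ map of this equation has the eigenvalue $e^{2\pi\nu}>1$.

For small $\varepsilon>0$, the time-$2\pi$ map $\Phi$ for $M=M_0+\varepsilon I$ still has spectral radius above one. The matrix $M$ is normal, and its eigenvalues lie in the open sector $|\arg z|<\alpha$. It therefore has all the stated properties.

*Step 4: the algorithm.* Take $h_n=h/(n+1)$, $t_n=\sum_{k<n}h_k$ and $d^j_n=D_{jj}(t_n)$. For (a), let $\lambda^j_n=h_nd^j_n$; these sequences decrease if $h\|d'\|_\infty<1$. For (b), let $\lambda^j_n=h_n$ and $\theta^j_n=1-1/d^j_n$.

In both cases $a^j_n/h_n=d^j_n+o(1)$, because $\theta^j_{n+1}-\theta^j_n\to0$. With $\theta=1-1/\rho_0$, identity (3.5) and the algorithm give
$$z_{n+1}=z_n-h_n\big(D(t_n)+o(1)\big)My_n,$$
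$$\|y_n-z_n\|\le C\|\Delta_n\|+Ch_n\|z_n\|,\qquad\|\Delta_{n+1}\|\le\theta\|\Delta_n\|+Ch_n\|y_n\|.$$

Let $n_l$ be the first index with $t_{n_l}\ge2\pi l$. Start from $(z_{n_l},\Delta_{n_l})$ of norm one and run until $n_{l+1}$. Gronwall's inequality bounds the states uniformly. The last inequality then gives $\sum h_n\|\Delta_n\|\to0$ over this period and $\Delta_{n_{l+1}}\to0$, as $l\to\infty$. Thus $z_n$ follows Euler's scheme for $\dot X=-DMX$ with vanishing total error. The period maps converge to $\Phi$ in case (a), where the state is $z_n=x_n$. They converge to $\operatorname{diag}(\Phi,0)$ in case (b), where the state is $(z_n,\Delta_n)$.

Split the state space into the spectral subspace of largest modulus for the limit map and its invariant complement. In suitable norms, the limit map expands the first component by a factor at least $a$ and has norm at most $b$ on the second, with $a>\max\{1,b\}$. For large $l$, the period maps therefore preserve the cone in which the first component is at least as long as the second. They expand that component by a fixed factor above one.

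For small $h$, every iteration is invertible on the state space, so some initial state reaches this cone and has an unbounded orbit. The initial data with bounded orbits thus form a proper subspace. □

**Note:** Part (b) shows that the bound in Corollary 3.6(i) is sharp. In particular, the range $[0,\sqrt5-2)$ of [17] is unsafe for privately chosen inertia once $\tan^2(\alpha/2)>3-\sqrt5$.

The bound in Corollary 3.6(ii) is also sharp, since a normal matrix with spectrum in $|\arg z|\le\pi/k$ is $k$-cyclically monotone (compare [1]). To see this, diagonalize the matrix, take the discrete Fourier transform of the cycle, and use $|\arg(1-e^{2\pi\mathrm ij/k})|\le\pi/2-\pi/k$ for $0<j<k$.

### 4.3. Unrestricted speeds

We finally ask whether a different method could work without any bound on relative speeds.

For $0<q<1$, let $\mathcal G(m,q)$ be the class of games on $[-1,1]^m$ with costs $\frac12(x^j-B_j(x))^2$. Here $B$ is a $q$-Lipschitz self-map of the cube, and $B_j$ does not depend on $x^j$. The operator $I-B$ is strongly monotone and has angle $\arcsin q$. The equilibrium is the fixed point of $B$.

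A *schedule* is a fixed sequence of players in which each appears infinitely often. At its turn, player $j$ observes $B_j(x)$, which determines its whole current cost function, and chooses a new action. A *rule* makes this choice as a measurable function of the player's initial action, all its observations so far, and a random seed that the players may share. Rules may depend on $j$, $m$ and $q$. Players see neither the global time nor the other players' actions.

**Theorem 4.2.** *If $m\ge1+e^{10/q}$, no choice of rules converges almost surely to the equilibrium for every game in $\mathcal G(m,q)$, every initial point and every schedule.*

Impossibility results for memoryless uncoupled dynamics and for asynchronous best replies appear in [12, 15]. Our proof uses indistinguishable executions, as in [10]. Its cycle exploits the logarithmic growth of triangular truncation, known in the study of Gauss–Seidel methods [16].

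*Proof.* Suppose such rules exist, and start every player at $1$. Choose any player as a *spectator*, label it $0$, and label the others $1,\dots,n$, where $n=m-1$.

Let $\chi$ be the odd function that is $0$ on $[0,\frac14]$, is $1$ on $[\frac34,1]$, and is affine in between. Put
$$H_j=\sum_{l\ne j}\frac1{|j-l|}\ge\ln n,\qquad\bar\chi(x)=\frac1n\sum_l\chi(x^l),$$
where the sums run over $1,\dots,n$. For $\epsilon=\pm1$, define
$$B_j(x)=\frac1{H_j}\sum_{l\ne j}\frac{\chi(x^l)}{j-l},\qquad B_0(x)=-\bar\chi(x)+\epsilon\big(1-|\bar\chi(x)|\big).$$
This map preserves the cube. By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-l)$ has norm at most $\pi$. Hence $B$ has Lipschitz constant at most $2\pi/\ln n+4/\sqrt n\le10/\ln n\le q$. Its fixed point is $(\epsilon,0,\dots,0)$.

A *$k$-history* is an observation sequence consisting of nonempty finite runs of $(-1)^1,\dots,(-1)^{k-1}$, followed by $(-1)^k$ forever. Consider the statement

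> $(C_k)$: on every $k$-history, every player's actions converge almost surely to $(-1)^k$.

A *sweep* gives a finite run of turns to each of $1,\dots,n$ in order. Call sweep $k$ *successful* if every one of these players ends its run with $\chi(x^j)=(-1)^k$. If all earlier runs have ended as required, the formula for $B_j$ shows that player $j$ observes exactly $(-1)^k$ throughout its run.

Fix $\delta>0$. If $(C_1),\dots,(C_k)$ hold, we can successively choose deterministic run lengths so that the first $k$ sweeps succeed with probability at least $1-\delta$. It suffices to allow failure probability $\delta2^{-l}/n$ for each run in sweep $l$. The same construction works for infinitely many sweeps if all $(C_k)$ hold.

We now prove $(C_k)$ by induction. Assume the earlier statements, and fix a player and a $k$-history. Make this player the spectator and take $\epsilon=(-1)^k$. Perform $k-1$ sweeps as above. Before sweep $l$, give the spectator as many turns as the $l$th run of the history prescribes. If the earlier sweeps succeeded, it observes $(-1)^l$ at these turns.

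Next let the other players move cyclically forever. Their play does not depend on the spectator's turns, so by hypothesis it converges almost surely to $0$. After some deterministic time they all remain in $[-\frac14,\frac14]$, with probability at least $1-\delta$. From that time on, give the spectator one turn per cycle.

With probability at least $1-2\delta$, the spectator sees exactly the prescribed history. By hypothesis its actions converge almost surely to $\epsilon$. Its response to the prescribed history depends only on the seed, so this response converges to $\epsilon$ with probability at least $1-2\delta$. Letting $\delta\to0$ proves $(C_k)$.

Finally, perform infinitely many sweeps, with one spectator turn between consecutive sweeps. With probability at least $1-\delta$ they all succeed, and then play does not converge. This is a contradiction. □

## 5. Conclusion

For the equilibrium problems of Assumption 1, the inertial extragradient method tolerates arbitrary fluctuations of the players' effective step sizes as long as their spread is below $\cot^2(\alpha/2)$. This constant cannot be increased, even for quadratic games. With common step sizes and private inertia, the corresponding threshold is $1-\tan^2(\alpha/2)$. If speeds are unrestricted and players observe only their own costs, then at any positive angle and with enough players, no rules guarantee almost sure convergence. The behaviour exactly at the threshold remains open, as does the corresponding question for strongly pseudomonotone bifunctions outside Assumption 1.
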